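# Sequential Estimation of Analytic Regression with Many Covariates: When the Curse of Multidimensionality Disappears

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many observations are needed to estimate a controlled regression on $[0,1]^k$ with assigned mean integrated squared error (MISE) $\varepsilon$ when $k$ is large. The error variance is at most 1, and the even periodic extension of the regression is analytic and bounded by 1 in the tube $|\operatorname{Im}z|_p<c$. No sparsity, additivity or ordering of covariates is assumed. For a fixed small $\varepsilon$, the minimax mean stopping time is $\exp(k^{2/p-1+o(1)})$ if $p<2$, polynomial in $k$ if $p=2$, and of order $\ln k$ if $p>2$. For $p=\infty$ and $\varepsilon\to0$ we find its logarithm with the sharp constant, provided $\ln(1/\varepsilon)=o(k)$ and $\ln\ln k=o(\ln^2(1/\varepsilon))$. To first order, this logarithm stops growing at about $\varepsilon^{-1/2}$ covariates. If $p=\infty$ and $c$ lies in a known compact interval, a two-stage procedure comes arbitrarily close to the sharp constant. The size of its first stage is polynomial in $1/\varepsilon$ and does not depend on $k$. A multistage procedure attains all our upper bounds without knowing $p$ or $c$.

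**Keywords:** Adaptation; Assigned risk; Bohnenblust–Hille inequality; High dimension; Minimax; Stopping time.

**Subject Classifications:** 62G08; 62L12.

## 1 Introduction

The Wald problem asks for an estimator with an assigned risk and the smallest mean stopping time. Over Sobolev classes, sharp adaptation to unknown smoothness is possible only within a restricted range (Efromovich, 1995). Efromovich (2022) showed that analytic regression behaves better: a two-stage procedure in the spirit of Stein (1945) matches the oracle's sample size, which has order $\varepsilon^{-1}\ln^k(1/\varepsilon)$.

That theory keeps the number $k$ of covariates fixed, and even its first stage contains the factor $\ln^k(1/\varepsilon)$. The author singles out the conflict between a small first stage and the curse of multidimensionality as an urgent open problem. Two questions lie behind it. Does analyticity protect against the curse at all? Can a first stage of dimension-free size tell how much data will be needed? We address both.

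The observations are
$$Y_l=m(X_l)+\sigma(X_l)\xi_l,\qquad X_l\in R:=[0,1]^k. \tag{1.1}$$
A procedure selects each $X_l$ using earlier observations and randomization, stops at a time $T\ge1$, and reports an estimate $\hat m$. Its MISE is $\mathbb E\|\hat m-m\|^2$, where $\|\cdot\|$ is the norm of $L^2(R)$.

For $1\le p\le\infty$ and $c>0$ consider the tube
$$U_p(c):=\{z\in\mathbb C^k:\ |\operatorname{Im}z|_p<c\},$$
where $|\cdot|_p$ is the $\ell_p$ norm. Let $\mathcal A_p(c)$ consist of the real functions on $R$ that extend to $U_p(c)$ as holomorphic functions, even and 2-periodic in each variable and bounded by 1 in modulus. Evenness and periodicity correspond to the cosine basis $\varphi_\nu(x)=\prod_r\varphi_{\nu_r}(x_r)$, where $\varphi_0=1$ and $\varphi_l(t)=2^{1/2}\cos(\pi lt)$. Write $\theta_\nu=\int_Rm\varphi_\nu$.

The classes shrink as $p$ grows. The case $p=1$ is the bounded counterpart of the ellipsoid in Efromovich (2022), and its members satisfy $\sum_\nu[1+\sum_re^{2\pi c\nu_r}]\theta_\nu^2\le2k+1$. After the substitution $\cos\pi z_r$, the case $p=\infty$ is the classical family of functions bounded in a product of Bernstein ellipses.

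Let $n^*$ be the smallest worst-case mean stopping time with which an oracle knowing $(p,c)$ can guarantee MISE at most $\varepsilon$ on $\mathcal A_p(c)$. Put
$$q:=\ln(1/\varepsilon),\qquad s:=\min\{\ln(k/q),\,q/2\},\qquad \lambda(c):=\ln\cosh(2\pi c),\qquad \Psi(c):=\frac{s(q-s)}{\lambda(c)}.$$

Our first result is that the shape of the tube decides whether the curse is present. For a fixed small $\varepsilon$ and $k\to\infty$:

| Tube | Growth of $n^*$ |
|---|---|
| $1\le p<2$ | $\exp(k^{2/p-1+o(1)})$ |
| $p=2$ | between $k^{w/(\varepsilon q)}$ and $k^{w'/\varepsilon}$, with $w,w'>0$ depending on $c$ |
| $2<p\le\infty$ | order $\ln k$ |

The second result is a sharp constant. If $p=\infty$, $\varepsilon\to0$, $k/q\to\infty$ and $\ln\ln k=o(q^2)$, then
$$\ln n^*=(1+o(1))\Psi(c). \tag{1.2}$$
The third is a two-stage procedure for $p=\infty$ that approaches (1.2) when $c$ is only known to lie in a compact interval. The size of its first stage does not depend on $k$.

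Let us review the closest earlier work. Analytic classes in fixed dimension are treated by Ibragimov (2001). Dimension-free rates for holomorphic functions are known when the influence of the variables decays; see Adcock et al. (2024) and Hoang, Wang and Zech (2026). Our classes impose no such decay. Novak and Woźniakowski (2009) showed that even infinite smoothness does not remove the curse for uniform approximation.

Two results from discrete analysis point in the other direction. Austin (2016) proved that $\ell_\infty$-Lipschitz functions are close to functions of few variables, which already suggests the order $\ln k$ for $p=\infty$. Eskenazis and Ivanisvili (2022) combined the Bohnenblust–Hille inequality with thresholding to learn bounded low-degree polynomials on the Boolean cube from $O(\ln k)$ examples. We adopt their strategy for upper bounds. To our knowledge, the transition at $p=2$, formula (1.2) and the dimension-free first stage are new.

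Section 2 presents bounds for the oracle and Section 3 presents data-driven procedures. Proofs are in Section 4, and Section 5 lists what remains open.

Throughout, $w$'s are positive constants that may change from place to place and never depend on $k$, $\varepsilon$ or $m$. Unless stated otherwise, $o(1)$ refers to the limit $\varepsilon\to0$, $k/q\to\infty$. For a multi-index $j$, we set $|j|:=|j|_1$ and let $d(j)$ be the number of its nonzero entries. Also $1/p+1/p'=1$ and $\mathbf 1=(1,\dots,1)$. The torus $\mathbb T^k=(\mathbb R/2\mathbb Z)^k$ carries the uniform probability measure, and $\hat f(j)$ is the coefficient of $e^{i\pi j\cdot x}$ in $f$.

## 2 Asymptotic theory of oracle-estimators in high dimension

**Assumption 1.** *The scale function is measurable and $0\le\sigma\le1$. The errors $\xi_l$ are iid with zero mean and variance at most 1, and $\xi_l$ is independent of $X_l$ and of the past.*

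In the definition of $n^*$, both the MISE and $\mathbb E T$ are maximized over $m\in\mathcal A_p(c)$ and over all scales and error laws allowed by Assumption 1.

**Theorem 1 (Lower bounds for the oracle).** *Fix $p$ and $c$. There are $w,\varepsilon_0,k_0>0$, depending only on $(p,c)$, such that for $\varepsilon\le\varepsilon_0$ we have $n^*\ge w\ln k$ and the following bounds hold.*

*(i) If $1\le p<2$ and $k\ge k_0$, then $\ln n^*\ge wk^{2/p-1}$.*

*(ii) If $p=2$ and $k\ge\varepsilon^{-2}$, then $\ln n^*\ge w(\varepsilon q)^{-1}\ln k$.*

*(iii) If $2<p<\infty$ and $k\ge\varepsilon^{-1}$, then $\ln n^*\ge w\varepsilon^{-2/p}q^{1-2/p}$.*

*(iv) If $p=\infty$, then $\ln n^*\ge(1+o(1))\Psi(c)$ as $\varepsilon\to0$ and $k/q\to\infty$.*

These bounds cover every sequential design and stopping rule. The upper bounds need only iid uniform predictors, hard thresholding and the standard median-of-means device.

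Take $n$ observations and set
$$b_\nu:=\lceil8(1+|\nu|)\ln(32k/\varepsilon)\rceil .$$
If $b_\nu\le n$, form $b_\nu$ groups of $\lfloor n/b_\nu\rfloor$ observations and take the median of the group averages of $Y\varphi_\nu(X)$. Keep this coefficient estimate if its modulus exceeds $8(b_\nu/n)^{1/2}$, and set all other coefficients to zero. Let $\tilde m_n$ be the resulting series, truncated to the range $[-1,1]$. Define the ideal sample size
$$n(m):=\min\Big\{n:\ \sum_\nu\min(\theta_\nu^2,16b_\nu/n)\le\varepsilon/36\Big\}. \tag{2.1}$$
It is finite for every bounded $m$, by dominated convergence.

**Theorem 2 (Oracle-estimator).** *Let Assumption 1 hold and $\varepsilon\le1/e$. If $|m|\le1$ on $R$ and $n\ge n(m)$, then the MISE of $\tilde m_n$ is at most $\varepsilon/2$. Hence $n^*\le\bar n:=\sup_{m\in\mathcal A_p(c)}n(m)$. With $w$ depending only on $(p,c)$:*

*(i) If $1\le p\le2$, then $\ln\bar n\le w\varepsilon^{-1}k^{2/p-1}\ln(2k^{2-2/p})$.*

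*(ii) If $2<p<\infty$, then $\bar n\le\exp(w\varepsilon^{-2/p}q)\ln(2k)$.*

*(iii) If $p=\infty$, then $\bar n\le\exp((1+o(1))\Psi(c))\ln(2k)$ as $\varepsilon\to0$ and $k/q\to\infty$.*

Theorems 1 and 2 give the table in the Introduction and formula (1.2). Three comments are in order.

First, let $p=\infty$ and $k=\lceil\varepsilon^{-\kappa}\rceil$ with $\kappa>0$ fixed. Then $\lambda(c)q^{-2}\ln n^*$ tends to $\kappa(1-\kappa)$ for $\kappa\le1/2$ and to $1/4$ for $\kappa\ge1/2$. Beyond $\varepsilon^{-1/2}$ covariates, additional ones are free to first order. In particular, with $n$ observations and $k=n$ covariates, the minimax MISE on $\mathcal A_\infty(c)$ is
$$\exp\big(-(2+o(1))\sqrt{\lambda(c)\ln n}\,\big),\qquad n\to\infty .$$

Second, for $2<p<\infty$ and $k=\lceil\varepsilon^{-\kappa}\rceil$ with $\kappa\ge1$, we obtain $\ln n^*=\varepsilon^{-2/p+o(1)}$.

Third, data-driven selection of frequencies is essential. Every product of $d$ distinct factors $\cos(\pi x_r)/\cosh(\pi c)$ belongs to $\mathcal A_\infty(c)$, and its squared norm exceeds $\varepsilon$ for $d\le wq$. A projection estimator with a nonrandom set of frequencies must therefore include all $\binom kd$ of them.

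## 3 Two-stage and multistage estimation with assigned MISE

Let $p=\infty$, and suppose the statistician knows only that $c\in[c_0,c_1]\subset(0,\infty)$. The first stage will neither estimate $m$ nor search for relevant covariates. It measures a norm of the gradient of $m$ after continuation into the complex domain. Stable random projections, an idea of Indyk (2006), make the cost of this measurement independent of $k$.

Fix $\delta\in(0,1)$ and set
$$\gamma=\frac1{1+\delta},\qquad a=\frac2{1+\gamma},\qquad D=\Big\lceil\frac{q+\ln72}{\lambda(c_0)}\Big\rceil.$$
Choose $\delta'>0$ and a finite grid $\mathcal Y\subset(0,c_1)$ such that every $c\in[c_0,c_1]$ has a grid point $y_c\le c-\delta'$ with $\lambda(c)\le(1+\delta)\lambda(y_c)$. For $y\in\mathcal Y$ define
$$K_y(t):=\sum_{|l|\le D}e^{-\pi l(y+it)},\qquad f_y(x):=\frac12\int_0^2m(x+t\mathbf 1)K_y(t)\,dt. \tag{3.1}$$
One observation gives an unbiased estimate $YK_y(t)$ of $f_y(x)$. Here $t$ is uniform on $[0,2]$, and $Y$ is observed at the point of $R$ equivalent to $x+t\mathbf1$ under reflections and periods.

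Let $\Lambda$, $1/h$ and $n_1$ be sufficiently high powers of $\lceil1/\varepsilon\rceil$, chosen in this order and depending only on $(c_0,c_1,\delta)$. Let $\zeta$ have iid symmetric $a$-stable coordinates with $\mathbb E|\zeta_1|=1$, and put $\bar\zeta_r=\zeta_rI(|\zeta_r|\le\Lambda)$. For $X$ uniform on $\mathbb T^k$ and an independent copy $\zeta'$ of $\zeta$, consider
$$V_y:=h^{-2}\,|f_y(X+h\bar\zeta)-f_y(X)|\;|f_y(X+h\bar\zeta')-f_y(X)|. \tag{3.2}$$

The first stage estimates $\mathbb EV_y$ for each $y\in\mathcal Y$ as follows.

1. Replace each of the three values of $f_y$ in (3.2) by an average of $n_1$ unbiased estimates.
2. Average $n_1$ independent copies of the result.
3. Take the median $\hat V_y$ of $\lceil q^3\rceil$ independent repetitions.

Let $\hat y$ be the largest grid point with $\hat V_y\le q^3$, or the smallest grid point if there is none. The second stage collects
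$$\tilde n:=\big\lceil\exp\big((1+\delta)^2\Psi(\hat y)\big)\ln(2k)\big\rceil$$
new observations with iid uniform predictors and reports $\tilde m_{\tilde n}$.

**Theorem 3 (Two-stage estimator).** *Let Assumption 1 hold. The first stage has a nonrandom size that does not depend on $k$ and is at most $\varepsilon^{-w}$ for $\varepsilon\le1/e$, where $w=w(c_0,c_1,\delta)$. If $\varepsilon$ is sufficiently small and $k/q$ is sufficiently large, then for all $c\in[c_0,c_1]$ and $m\in\mathcal A_\infty(c)$ the MISE is at most $\varepsilon$ and*
$$\mathbb ET\le\exp\big((1+\delta)^4\Psi(c)\big)\ln(2k).$$

Since $\Psi(c)/q\to\infty$, the first stage has size $(n^*)^{o(1)}$.

With more stages, nothing about $(p,c)$ needs to be known. We validate the estimate on duplicated predictors, a familiar way to eliminate an unknown variance; see, for example, Carpentier et al. (2018).

Set $n_0=\lceil2400\varepsilon^{-2}\rceil$. At stage $t=0,1,\dots$ put $n=2^tn_0$ and compute $\tilde m_n$ from new data. Then draw $n$ further uniform predictors and observe two responses $Y,Y'$ at each. Stop and report $\tilde m_n$ if the average of $(Y-\tilde m_n(X))(Y'-\tilde m_n(X))$ is at most $\varepsilon/2$.

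**Theorem 4 (Unknown tube).** *Let Assumption 1 hold and $\varepsilon\le1/e$.*

*(i) For every measurable $m$ with $|m|\le1$, the multistage procedure has MISE at most $\varepsilon$ and $\mathbb ET\le18\max(n_0,n(m))$. Hence, for every $(p,c)$, its mean stopping time on $\mathcal A_p(c)$ obeys the bounds stated for $\bar n$ in Theorem 2.*

*(ii) Let $p,\varepsilon,k$ be as in part (ii) or (iii) of Theorem 1. Suppose a procedure uses iid uniform predictors and has MISE at most $\varepsilon$ on $\mathcal A_p(c)$ for all admissible errors. Then, for $m=0$ and some admissible error law, $\ln\mathbb ET$ obeys the corresponding lower bound of Theorem 1.*

Thus iid predictors, which suffice for adaptation in fixed dimension, do not permit adaptation to $p$ in high dimension when the error law is unknown.

## 4 Proofs

For the lower bounds we take $\sigma=1$ and $\xi\sim N(0,1/2)$. We begin with three lemmas of a standard kind.

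**Lemma 1.** *Let $m$ be a random function with $|m|\le1$ on $R$ and*
$$\mathbb P(\|m-g\|^2\le8\varepsilon)\le e^{-H}\quad\text{for every }g\in L^2(R). \tag{4.1}$$
*If an estimate based on $n$ adaptively placed observations satisfies $\mathbb P(\|\hat m-m\|^2\le8\varepsilon)\ge1/2$, then $n\ge H/2-1$. If $\mathbb P(m\in\mathcal A_p(c))\ge7/8$, then $n^*\ge(H-2)/16$.*

**Proof.** Compare the joint law of $m$ and the data with the law under which the data come from the zero regression, independently of $m$. The Kullback–Leibler divergence is $\sum_{l\le n}\mathbb E\,m(X_l)^2\le n$. The event $\|\hat m-m\|^2\le8\varepsilon$ has probability at least $1/2$ under the first law and at most $e^{-H}$ under the second. So the divergence is at least $H/2-\ln2$.

For the second claim, take a procedure with MISE at most $\varepsilon$ and $\mathbb ET\le n'$ on the class, and interrupt it at time $\lfloor8n'\rfloor$. Two applications of Markov's inequality show that it succeeds with probability at least $5/8$. ∎

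**Lemma 2.** *Let $Z=\sum_lg_l\phi_l$ be a finite sum with iid standard normal $g_l$. Let the $\phi_l$ be entire, real on $R$, and even and 2-periodic in each variable. Put $v=\int_R\operatorname{Var}Z$, and let $\omega$ be the norm of the covariance operator of $Z$ on $L^2(R)$. Suppose that $\operatorname{Var}Z\le1$ on $R$ and $v\ge\max(800\varepsilon,25\omega)$. Then $m=\frac12\sin Z$ satisfies (4.1) with $H=v/(13\omega)$. Moreover, $m\in\mathcal A_p(c)$ whenever $|\operatorname{Im}Z|\le1$ on $U_p(c)$.*

**Proof.** The last claim follows from $|\sin Z|\le\cosh(\operatorname{Im}Z)$. On $R$ we have
$$\operatorname{Var}\sin Z=\tfrac12(1-e^{-2\operatorname{Var}Z})\ge0.4\operatorname{Var}Z,$$
so $\mathbb E\|m-g\|^2\ge v/10$. As a function of $(g_l)$, the distance $\|m-g\|$ has Lipschitz constant at most $\omega^{1/2}/2$. Its variance is therefore at most $\omega/4\le v/100$, and its mean is at least $0.3v^{1/2}$. Since $(8\varepsilon)^{1/2}\le0.1v^{1/2}$, Gaussian concentration bounds the probability in (4.1) by $\exp(-0.08v/\omega)$. ∎

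The next lemma is a Kahane–Salem–Zygmund bound (Kahane, 1985).

**Lemma 3.** *Let $F$ be a $d$-homogeneous polynomial on $\mathbb C^M$ with centered jointly Gaussian coefficients and $\mathbb E|F(u)|^2\le|u|_2^{2d}$. With probability at least $7/8$ we have $|F(u)|\le K|u|_2^d$ for all $u$, where $K=w(M\ln2d)^{1/2}\ge1$.*

**Proof.** Let $F^*$ be the maximum of $|F|$ on the unit ball. Cauchy's estimate with radius $1/d$ gives $|\nabla F|_2\le edF^*$ there. Hence $F^*$ is at most twice the maximum over a $1/(6d)$-net, which can be chosen with at most $(13d)^{2M}$ points. Apply the Gaussian tail bound and a union bound. ∎

**Proof of Theorem 1.** The $k$ functions $\cos(\pi x_r)/\cosh(\pi c)$ belong to the class, and their mutual distances equal $1/\cosh(\pi c)$. For small $\varepsilon$, Lemma 1 applies with $H=\ln k$. Together with $n^*\ge1$, this gives $n^*\ge w\ln k$.

*Part (i).* The construction imitates the low-temperature phase of the random energy model (Derrida, 1981). Let $w_0$ be small and $k$ large. By Varshamov's bound for linear codes, $\{-1,1\}^k$ has a subgroup $\mathcal C$ of size $N=2^{\lfloor w_0k^{2/p-1}\rfloor}$ whose distinct elements differ in at least $k/4$ places. For $\chi\in\mathcal C$ put
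$$E_\chi(z)=\sum_r\chi_r\cos\pi z_r,\qquad \psi_\chi=\frac{e^{\beta E_\chi}}{\sum_{\chi'\in\mathcal C}e^{\beta E_{\chi'}}}.$$
On the tube, $|\operatorname{Im}E_\chi|\le w|\operatorname{Im}z|_1\le wk^{1-1/p}$. So we may choose $\beta=wk^{1/p-1}$, independently of $w_0$, with $\beta|\operatorname{Im}E_\chi|\le\pi/3$. Then the real part of the denominator is at least half the sum of the moduli of its terms, and $\sum_\chi|\psi_\chi|\le2$. Consequently $m_\eta=\frac12\sum_\chi\eta_\chi\psi_\chi$ belongs to $\mathcal A_p(c)$ for all signs $\eta_\chi$.

On $R$ the $\psi_\chi$ form a probability vector. Let $\mu_r=\sum_\chi\chi_r\psi_\chi$. Then
$$\partial_r\mu_r=-\pi\beta\sin(\pi x_r)(1-\mu_r^2),\qquad 1-\mu_r^2=2\sum_{\chi,\chi'}\psi_\chi\psi_{\chi'}I(\chi_r\ne\chi_r').$$
Integration by parts and the sub-Gaussian maximal inequality give
$$2\beta\int_R\sum_{\chi,\chi'}\psi_\chi\psi_{\chi'}\sum_{r:\chi_r\ne\chi'_r}\sin^2(\pi x_r)\,dx=\int_R\sum_\chi\psi_\chi E_\chi\le\int_R\max_\chi E_\chi\le(2k\ln N)^{1/2}.$$
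Outside a set whose measure vanishes as $k\to\infty$, at most $k/8$ coordinates lie within $1/32$ of $\{0,1\}$. There the innermost sum is at least $wk$ for all $\chi\ne\chi'$. Since $\ln N/(\beta^2k)\le ww_0$, a small $w_0$ and a large $k$ yield $\int_R\sum_\chi\psi_\chi^2\ge3/4$.

The group $\mathcal C$ acts by reflections $x_r\mapsto1-x_r$ and permutes the $\psi_\chi$ transitively. Their Gram matrix thus has nonnegative entries, row sums $1/N$, and diagonal entries at least $3/(4N)$. Its eigenvalues are at least $1/(2N)$. Therefore $\|m_\eta-m_{\eta'}\|^2$ is at least the Hamming distance between $\eta$ and $\eta'$ divided by $2N$.

For $\varepsilon\le1/256$, the set of $\eta$ with $\|m_\eta-g\|^2\le8\varepsilon$ has Hamming diameter at most $N/4$. For uniform $\eta$, Hoeffding's inequality gives (4.1) with $H=N/8$. Lemma 1 proves (i).

*Parts (ii) and (iii).* Let $\kappa_0$ be a zero of the Bessel function $J_0(t)=\int_0^1\cos(t\cos\pi x)\,dx$. For $M\le k$ define
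$$u(z)=M^{-1/2}\big(\cos(\kappa_0\cos\pi z_r),\ \sin(\kappa_0\cos\pi z_r)\big)_{r\le M}\in\mathbb C^{2M}.$$
Then $\int_Ru=0$ and $\sum_lu_l^2=1$. The latter identity means that $\operatorname{Re}u\perp\operatorname{Im}u$ and $|\operatorname{Re}u|_2^2=1+|\operatorname{Im}u|_2^2$. On the tube,
$$|\operatorname{Im}u|_2^2\le wM^{-1}\sum_{r\le M}(\operatorname{Im}z_r)^2\le w_1M^{-2/p},\qquad w_1\ge1.$$

Take an integer $1\le d\le M^{2/p}/w_1$ and let $F(u)=\sum g_{l_1\dots l_d}u_{l_1}\cdots u_{l_d}$ have iid standard normal coefficients. On the event of Lemma 3, the function
$$\zeta\mapsto F\big(\operatorname{Re}u+\zeta\operatorname{Im}u/|\operatorname{Im}u|_2\big)$$
is real at zero and bounded by $K(1+2/d)^{d/2}\le eK$ for $|\zeta|\le d^{-1/2}$. The Schwarz lemma at $\zeta=i|\operatorname{Im}u|_2$ gives $|\operatorname{Im}F(u)|\le2eKd^{1/2}|\operatorname{Im}u|_2$. Hence, for a large $w_2$, the process
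$$Z=v^{1/2}F(u(z)),\qquad v=[w_2\,d\ln(2d)\,M^{1-2/p}]^{-1}\le1, \tag{4.2}$$
satisfies $|\operatorname{Im}Z|\le1$ on the tube with probability at least $7/8$.

On $R$ the covariance of $Z$ is $v(u(x)\cdot u(x'))^d$. For fixed $x$ and uniform $X'$, the product $u(x)\cdot u(X')$ is an average of $M$ independent centered variables bounded by 1. Hoeffding's inequality gives
$$\mathbb E\,(u(x)\cdot u(X'))^{2d}\le(wd/M)^d=:\vartheta^2. \tag{4.3}$$
By the Schur test, $\omega\le v\vartheta$.

For $p=2$ take $M=k$ and $d=\lfloor w/(\varepsilon q)\rfloor$. For $p>2$ take $M=\lfloor w/(\varepsilon q)\rfloor$ and $d=\lfloor M^{2/p}/w_1\rfloor$. With $w$ and $\varepsilon$ small, the constraints on $M$ and $d$ hold and $v\ge800\varepsilon$. The quantity $\ln(1/\vartheta)$ is at least $w(\varepsilon q)^{-1}\ln k$ in the first case and $w(\varepsilon q)^{-2/p}q$ in the second. Lemmas 1 and 2 prove (ii) and (iii).

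*Part (iv).* Write $\lambda=\lambda(c)$ and $C=e^\lambda$. Fix $\delta\in(0,1)$ and set
$$M=\min(k,\lfloor q\varepsilon^{-1/2}\rfloor),\qquad d=\lfloor(1-\delta)(q-s)/\lambda\rfloor .$$
Then $\ln(M/q)=s+o(1)$ and $d=o(M)$. Put $u_r=M^{-1/2}\varphi_1(z_r)$ for $r\le M$, and
$$F(u)=(d!)^{1/2}\sum_{|S|=d}g_S\prod_{r\in S}u_r,\qquad W(z)=\exp\Big(-\frac{d}{2C^2M}\sum_{r\le M}\cos2\pi z_r\Big),$$
where $S\subset\{1,\dots,M\}$ and the $g_S$ are iid standard normal. Lemma 3 applies to $F$. The factor $W$ is needed for the sharp constant.

For $z=x+iy$ in the tube, let $\alpha_r=\cos2\pi x_r$ and $\alpha'_r=\cosh2\pi y_r$. Both are at most $C$. Also $|\varphi_1(z_r)|^2=\alpha_r+\alpha'_r$ and $\operatorname{Re}\cos2\pi z_r=\alpha_r\alpha_r'$. The inequality $\ln t\le\lambda+t/C-1$ gives
$$\ln\big(|u|_2^{2d}|W|^2\big)\le\lambda d-\frac dM\sum_{r\le M}\Big(1-\frac{\alpha_r}C\Big)\Big(1-\frac{\alpha'_r}C\Big)\le\lambda d .$$
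So $Z=K^{-1}e^{-\lambda d/2}F(u)W$ has variance at most 1 on $R$, and $|Z|\le1$ on the tube with probability at least $7/8$.

Write $Z=\rho^{1/2}W\sum_Sg_S\varphi_S$, where $\rho=K^{-2}e^{-\lambda d}d!M^{-d}$ and the functions $\varphi_S=\prod_{r\in S}\varphi_1(x_r)$ are orthonormal. Since $W^2\le e^d$ on $R$, we have $\omega\le\rho e^d$. Jensen's inequality for the density $\varphi_S^2$ gives $\int_R\varphi_S^2W^2\ge e^{-d^2/(2M)}$. Therefore
$$v\ge\rho\binom Mde^{-d^2/(2M)}\ge K^{-2}e^{-\lambda d-2d^2/M}.$$
As $\ln K^2=s+O(\ln q)$, we get $\ln v\ge-q+\delta q/2-o(q)$, and eventually $v\ge800\varepsilon$. Moreover,
$$\ln(v/\omega)\ge d\ln(M/d)-O(q)=(1-\delta+o(1))\Psi(c),$$
because $s\to\infty$. Apply Lemmas 1 and 2 and let $\delta\to0$. Theorem 1 is proved.

For the upper bounds we use three published inequalities.

* **(F1)** (Weissler, 1980, and tensorization.) For $1<a\le2$ and complex $g\in L^a(\mathbb T^k)$, we have $\sum_j(a-1)^{|j|}|\hat g(j)|^2\le(\int|g|^a)^{2/a}$.
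* **(F2)** (The multilinear Hardy–Littlewood inequality; Praciano-Pereira, 1981.) The Euclidean norm of the coefficient array of an $l$-linear form is at most $w(l)$ times its norm on $\ell_{2l}\times\dots\times\ell_{2l}$, in any dimension.
* **(F3)** (Gaussian hypercontractivity; Janson, 1997, Chapter 5.) For $2\le p<\infty$, a polynomial of degree $l$ in Gaussian variables has $L^p$ norm at most $w(l,p)$ times its $L^2$ norm.

Fix $\gamma\in(0,1)$ and put
$$a_d=\frac{2d}{d+\gamma},\qquad a=a_1,\qquad A=\operatorname{artanh}\gamma,\qquad \tau_d=\frac{A\ln d}{d\ln(3/2)},\qquad \Gamma(f)=\int_{\mathbb T^k}|\nabla f|_a^2 .$$

The next lemma is an inequality of the type introduced by Bohnenblust and Hille (1931). Splitting the variables and combining mixed norms with moment comparison is an established method; see Defant, Popa and Schwarting (2010), Bayart, Pellegrino and Seoane-Sepúlveda (2014), and Defant, Mastyło and Pérez (2019). Random partitions serve a related purpose in Kelman et al. (2020). We need a version with no restriction on the degree and with an estimable gradient norm on the right side.

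**Lemma 4.** *For every smooth complex $f$ on $\mathbb T^k$ and every $d\ge1$,*
$$N_d(f):=\Big[\sum_{d(j)=d}\big(e^{-\tau_d|j|}|\hat f(j)|\big)^{a_d}\Big]^{1/a_d}\le(2d)^w\,\Gamma(f)^{1/2},\qquad w=w(\gamma).$$

**Proof.** Let $S(D)$ be the least constant such that $\sum_{1\le d\le D}N_d(f)^2\le S(D)\Gamma(f)$ for all dimensions and all $f$. If the only nonzero entry of $j$ is $j_r=l$, then $|\hat f(j)|^a\le(\pi|l|)^{-a}\int|\partial_rf|^a$. Since $a>1$, this gives $S(1)\le w$.

Split the coordinates into two groups and write $x=(x',x'')$, $j=(j',j'')$. Call a pair $(d',d'')$ with $d=d'+d''\ge2$ *balanced* if both entries are at most $2d/3$. Define $N_{d',d''}$ like $N_d(f)$, with the sum restricted to $d(j')=d'$ and $d(j'')=d''$.

Put $t_d=\operatorname{artanh}(\gamma/d)$, so that $e^{-2t_d}=a_d-1$ and $dt_d\le A$. On the restricted index set consider the arrays
$$P_j=e^{-\tau_{d'}|j'|-t_{d'}|j''|}|\hat f(j)|,\qquad Q_j=e^{-\tau_{d''}|j''|-t_{d''}|j'|}|\hat f(j)|,$$
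and their mixed norms
$$M'_{d',d''}=\Big[\sum_{j'}\Big(\sum_{j''}P_j^2\Big)^{a_{d'}/2}\Big]^{1/a_{d'}},\qquad M''_{d',d''}=\Big[\sum_{j''}\Big(\sum_{j'}Q_j^2\Big)^{a_{d''}/2}\Big]^{1/a_{d''}}.$$

For a balanced pair, $\max(d'\tau_{d'},d''\tau_{d''})+A\le d\tau_d$. Hence $e^{-\tau_d|j|}|\hat f(j)|\le P_j^{d'/d}Q_j^{d''/d}$. Furthermore,
$$\frac1{a_d}=\frac{d'/d}{a_{d'}}+\frac{d''/d}2=\frac{d'/d}2+\frac{d''/d}{a_{d''}}.$$
Apply Hölder's inequality in $j''$ and then in $j'$, and interchange the two norms of $Q$ by Minkowski's inequality. This gives
$$N_{d',d''}^2\le(M'_{d',d''})^{2d'/d}(M''_{d',d''})^{2d''/d}\le(M'_{d',d''})^2+(M''_{d',d''})^2. \tag{4.4}$$

Now fix $d'$. The weights in $P$ do not depend on $d''$, so Minkowski's inequality moves a sum over $d''$ inside the sum over $j'$. Then apply (F1) in the variables $x''$ to $f_{j'}(x'')=\int f(x',x'')e^{-i\pi j'\cdot x'}dx'$. We obtain
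$$\sum_{d''}(M'_{d',d''})^2\le\Big[\sum_{d(j')=d'}e^{-a_{d'}\tau_{d'}|j'|}\int|f_{j'}|^{a_{d'}}\Big]^{2/a_{d'}}\le\int N_{d'}(f(\cdot,x''))^2\,dx'',$$
where the last step is Jensen's inequality. Sum over $1\le d'\le2D/3$, treat $M''$ symmetrically, and use (4.4). The sum of $N_{d',d''}^2$ over balanced pairs with $d\le D$ is then at most $2S(\lfloor2D/3\rfloor)\Gamma(f)$.

Finally, assign the coordinates to the two groups by fair coin tosses. An index with $d(j)=d\ge2$ is split in a balanced way with probability at least an absolute constant $w_0>0$. Indeed, this probability is positive for each $d\ge2$ and tends to 1. Thus $N_d^{a_d}\le w_0^{-1}\mathbb E\sum N_{d',d''}^{a_d}$, where the sum runs over at most $d$ balanced pairs. Hölder's and Jensen's inequalities give
$$N_d^2\le w_0^{-2}d^{\gamma/d}\,\mathbb E\sum N_{d',d''}^2,$$
and $d^{\gamma/d}\le2$. Hence $S(D)\le S(1)+4w_0^{-2}S(\lfloor2D/3\rfloor)$ for $D\ge2$. Iteration gives $S(D)\le(2D)^w$. ∎

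By Cauchy's estimates, every $m\in\mathcal A_p(c)$ satisfies
$$|\nabla m(z)|_{p'}\le\frac1{c-|\operatorname{Im}z|_p},\qquad |\nabla^lm(x)[v_1,\dots,v_l]|\le(l/c)^l\prod_{i\le l}|v_i|_p\quad(x\in\mathbb R^k). \tag{4.5}$$

**Lemma 5.** *If $2<p<\infty$ and $m\in\mathcal A_p(c)$, then $\sum_{|\nu|>D}\theta_\nu^2\le wD^{-p/2}$ for all $D\ge1$.*

**Proof.** Fix an integer $l>p/2$. Let $G$ be standard normal in $\mathbb R^k$, and consider the symmetric tensor
$$\mathcal T(x)=\nabla^l\,\mathbb E\,m(x+D^{-1/2}G).$$
We claim that its Euclidean norm satisfies $|\mathcal T(x)|_2^2\le wD^{l-p/2}$ for every $x$.

Let $\mathcal T_r$ be the slice with first index $r$. Gaussian integration by parts gives
$$\mathcal T_r=D^{(l-1)/2}\,\mathbb E\big[\partial_rm(x+D^{-1/2}G)\,\mathcal H(G)\big],$$
where $\mathcal H$ is the Hermite tensor of order $l-1$. The inner product of $\mathcal H(G)$ with a unit tensor has second moment at most $(l-1)!$, so its $L^p$ norm is at most $w$ by (F3). Hölder's inequality and (4.5) now yield
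$$\Big(\sum_r|\mathcal T_r|_2^{p'}\Big)^{1/p'}\le wD^{(l-1)/2}.$$

Let $M=\lceil D^{p/2}\rceil$, and let $J$ index the $\min(M,k)$ largest slices. The entries of $\mathcal T$ with some index outside $J$ contribute at most
$$l\sum_{r\notin J}|\mathcal T_r|_2^2\le wD^{l-1}M^{1-2/p'}\le wD^{l-p/2}.$$
By (4.5), the restriction of $\mathcal T$ to $J^l$ has norm at most $wM^{l/p-1/2}$ as a form on $\ell_{2l}$. By (F2) it contributes at most $wM^{2l/p-1}\le wD^{l-p/2}$. The claim follows.

Parseval's identity gives
$$\int_{\mathbb T^k}|\mathcal T|_2^2=\sum_\nu\theta_\nu^2(\pi|\nu|_2)^{2l}e^{-\pi^2|\nu|_2^2/D}.$$
So the sum of $\theta_\nu^2$ over $D<|\nu|_2^2\le2D$ is at most $wD^{-p/2}$. Sum over dyadic shells and use $|\nu|\le|\nu|_2^2$. ∎

**Lemma 6.** *Let $D\ge1$ be an integer with $\sum_{|\nu|>D}\theta_\nu^2\le\varepsilon/72$. Put $\varepsilon'=\varepsilon/(72(D+1))$ and $B_d=\big(\sum_{d(\nu)=d,\,|\nu|\le D}|\theta_\nu|^{a_d}\big)^{2/a_d}$.*

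*(i) We have*
$$n(m)\le w\varepsilon^{-1}D^2q\ln(2k)\Big[1+\max_{1\le d\le D}\min\Big\{2^D\binom kd,\ (B_d/\varepsilon')^{d/\gamma}\Big\}\Big].$$

*(ii) Let $y\ge0$. Suppose that, for $|j|\le D$, the $j$th Fourier coefficient of a smooth $f$ equals that of $m$ multiplied by $e^{-\pi y\sum_rj_r}$. Then $B_d\le\Gamma(f)(2d)^we^{2\tau_dD-\lambda(y)d}$.*

*(iii) If, in addition, $y>0$ is fixed, $D\le wq$ and $\Gamma(f)\le q^w$, then*
$$n(m)\le\exp\big((1+o(1))\Psi(y)/\gamma\big)\ln(2k),$$
*uniformly over such $m$.*

**Proof.** (i) For $|\nu|\le D$ we have $16b_\nu/n\le\eta:=wDq\ln(2k)/n$. There are at most $2^D\binom kd$ such indices with $d(\nu)=d$. For $d\ge1$, their contribution to (2.1) is at most
$$\min\Big\{\eta\,2^D\binom kd,\ \eta^{\gamma/(d+\gamma)}B_d^{d/(d+\gamma)}\Big\}.$$
The index $\nu=0$ contributes at most $\eta$. The stated $n$ makes each of these $D+1$ contributions at most $\varepsilon'$.

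(ii) Since $m$ is even in each variable,
$$\sum_{j:\ |j_r|=\nu_r\ \forall r}|\hat f(j)|^2=\theta_\nu^2\prod_r\cosh(2\pi y\nu_r)\ge\theta_\nu^2e^{\lambda(y)|\nu|}. \tag{4.6}$$
Within each such group of indices, the $\ell_2$ norm is at most the $\ell_{a_d}$ norm. Use $|\nu|\ge d(\nu)$ and Lemma 4.

(iii) Write $\lambda=\lambda(y)$. The logarithms of the two terms in the minimum in (i) are at most
$$d\ln(k/q)+O(q)\qquad\text{and}\qquad\gamma^{-1}d(q-\lambda d)+O(q\ln q).$$
If $\ln(k/q)>q^{1/2}$, both remainders are $o(\Psi(y))$, and maximization over real $d$ gives
$$\max_{d\ge0}\ d\min\{\ln(k/q),\,q-\lambda d\}=\Psi(y).$$
Otherwise $s=\ln(k/q)\le q^{1/2}$. The second bound is then negative for $d>q/\lambda+q^{1/2}$, and for smaller $d$ the first bound is at most $(1+o(1))\Psi(y)$. In both cases $\varepsilon^{-1}D^2q=\exp(o(\Psi(y)))$. ∎

**Proof of Theorem 2.** Put $t_\nu=4(b_\nu/n)^{1/2}$. Since $\mathbb E(Y\varphi_\nu(X))^2\le2$, a group average misses $\theta_\nu$ by more than $t_\nu$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b_\nu/8}$. These probabilities sum to at most $\varepsilon/31$.

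If no median fails, every thresholded coefficient has squared error at most $9\min(\theta_\nu^2,t_\nu^2)$. This also holds when $b_\nu>n$, because then $t_\nu>|\theta_\nu|$. Therefore
$$\mathbb P(\|\tilde m_n-m\|^2>\varepsilon/4)\le\varepsilon/31\qquad\text{for }n\ge n(m). \tag{4.7}$$
The loss never exceeds 4, so the MISE is at most $\varepsilon/2$.

For $p\le2$, (4.5) gives
$$\pi^2\sum_\nu|\nu|_2^2\theta_\nu^2=\int|\nabla m|_2^2\le c^{-2}k^{2/p-1}.$$
Apply Lemma 6(i) with $D=\lceil w\varepsilon^{-1}k^{2/p-1}\rceil$ and use $\binom kd\le\binom{k+D}D\le(e+ek/D)^D$. This proves (i).

For $2<p<\infty$ take $\gamma=1-2/p$, so that $a=p'$ and $\Gamma(m)\le c^{-2}$. By Lemma 5 we may take $D=\lceil w\varepsilon^{-2/p}\rceil$. Lemma 6(ii) with $y=0$ gives $d\ln(B_d/\varepsilon')\le wDq$ for $d\le D$. Lemma 6(i) proves (ii).

For $p=\infty$ fix $0<y<c$ and $\gamma<1$, and take $f=m(\cdot+iy\mathbf1)$. By (4.5), $\Gamma(f)\le(c-y)^{-2}$. Now (4.6) holds for all $\nu$, and so
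$$\sum_\nu\theta_\nu^2e^{\lambda(y)|\nu|}\le1. \tag{4.8}$$
Thus Lemma 6(iii) applies with $D=\lceil(q+\ln72)/\lambda(y)\rceil$. Let $y\uparrow c$ and $\gamma\uparrow1$. Theorem 2 is proved.

**Proof of Theorem 3.** Here constants depend only on $(c_0,c_1,\delta)$. Letting $y\uparrow c_0$ in (4.8) shows that $D$ satisfies the tail condition of Lemma 6.

The operation (3.1) multiplies the $j$th Fourier coefficient of $m$ by $e^{-\pi y\sum_rj_r}I(|\sum_rj_r|\le D)$. So $f_y$ satisfies the hypothesis of Lemma 6(ii) for every $y\in\mathcal Y$, even when $y>c$. Also $f_y$ is holomorphic in $U_\infty(c_0)$ and bounded there by
$$B:=(2D+1)e^{\pi c_1D}\le\varepsilon^{-w}.$$

We first compare $\mathbb EV_y$ with $\Gamma(f_y)$. Fix $x$ and put $g=\nabla f_y(x)$. Cauchy's estimate gives $|g|_1\le B/c_0$. Stability, applied to the real and imaginary parts of $g$, gives
$$|g|_a/2\le\mathbb E|g\cdot\zeta|\le2|g|_a .$$
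Truncating $\zeta$ changes this expectation by at most $w\Lambda^{1-a}B$. Replacing $g\cdot\bar\zeta$ by the difference quotient changes it by at most $wh\Lambda^2B$, again by Cauchy's estimate. Choose $\Lambda$ and then $h$ so that both errors are at most 1. The two factors in (3.2) are independent given $X$, and therefore
$$\Gamma(f_y)\le8\,\mathbb EV_y+32,\qquad \mathbb EV_y\le8\,\Gamma(f_y)+8. \tag{4.9}$$

Each estimate of a value of $f_y$ has mean squared error at most $2B^2/n_1$, and $V_y\le4B^2/h^2$. By the Cauchy–Schwarz inequality, the average in step 2 differs from $\mathbb EV_y$ by at most $w(B/h)^2n_1^{-1/2}$ in $L^1$. Choose $n_1$ so that this is at most $1/4$. Markov's and Hoeffding's inequalities show that the event
$$\mathcal E=\{|\hat V_y-\mathbb EV_y|\le1\text{ for all }y\in\mathcal Y\}$$
has probability at least $1-|\mathcal Y|e^{-q^3/8}$. The first stage uses $3n_1^2\lceil q^3\rceil|\mathcal Y|\le\varepsilon^{-w}$ observations, whatever the value of $k$.

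For $y=y_c$, comparison of Fourier coefficients gives
$$f_y(x)=\frac12\int_0^2m(x+(t+iy)\mathbf1)K_0(t)\,dt.$$
By (4.5), $|\nabla f_y|_a\le|\nabla f_y|_1\le(2D+1)/\delta'$, so $\Gamma(f_y)\le wq^2$. Hence, on $\mathcal E$ and for small $\varepsilon$, (4.9) implies
$$\hat y\ge y_c\qquad\text{and}\qquad\Gamma(f_{\hat y})\le wq^3.$$

The second relation and Lemma 6(iii), applied on the finite grid, give $\tilde n\ge n(m)$. The second sample is independent of the first, so Theorem 2 bounds the MISE by $\varepsilon/2+4\mathbb P(\mathcal E^c)\le\varepsilon$.

The first relation gives $\Psi(\hat y)\le(1+\delta)\Psi(c)$ on $\mathcal E$. In all cases $\tilde n\le e^{wq^2}\ln(2k)$. Consequently
$$\mathbb ET\le\varepsilon^{-w}+\big[2e^{(1+\delta)^3\Psi(c)}+|\mathcal Y|e^{wq^2-q^3/8}\big]\ln(2k).$$
Since $q=o(\Psi(c))$ uniformly in $c\in[c_0,c_1]$, Theorem 3 is proved.

**Proof of Theorem 4.** (i) Imagine that all stages are carried out, and let $L_t$ be the loss of the estimate at stage $t$. Given that estimate, the validation average has mean $L_t$ and variance at most $25/(2^tn_0)$.

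If $L_t>3\varepsilon/4$, then $L_t-\varepsilon/2\ge L_t/3$. By Chebyshev's inequality, $L_t$ times the conditional probability of acceptance is at most $300/(2^tn_0\varepsilon)$. The MISE is thus at most $3\varepsilon/4+600/(n_0\varepsilon)\le\varepsilon$.

Let $n'$ be the first number $2^tn_0$ that is at least $n(m)$. By (4.7) and Chebyshev's inequality, this stage and each later one fail to stop with probability at most $1/31+1/6<1/4$, independently. Hence
$$\mathbb ET\le6n'+3n'\sum_{j\ge1}2^j4^{-j}=9n'\le18\max(n_0,n(m)).$$
The term $n_0$ is absorbed by each bound of Theorem 2.

(ii) We compare two experiments with $\sigma=1$. In the first, $m=\frac12\sin Z$ with $Z$ from (4.2), and the error is $\xi\sim N(0,1/2)$. In the second, $m=0$ and the error is $\xi+\frac12\sin(v^{1/2}G)$, with an independent standard normal $G$. This error is admissible. Let $\mathbb E_0$ refer to the second experiment, assume $\mathbb E_0T<\infty$, and put $n=\lfloor8\mathbb E_0T\rfloor$.

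Given $X_1,\dots,X_n$, the responses in the two experiments arise by the same noisy transformation from vectors with laws $N(0,\Sigma)$ and $N(0,I)$, where $\Sigma_{ll'}=(u(X_l)\cdot u(X_{l'}))^d$. By Pinsker's inequality, the total variation distance between these laws is at most twice the Frobenius norm of $\Sigma-I$. By (4.3), the distance between the two experiments up to time $n$ is at most $2n\vartheta$.

Suppose that $2n\vartheta\le1/8$. Then $\mathbb P(T\le n)\ge3/4$ in the first experiment. The event $m\notin\mathcal A_p(c)$ has probability at most $1/8$. So does the event that $m\in\mathcal A_p(c)$ and the loss exceeds $8\varepsilon$. The procedure interrupted at time $n$ therefore succeeds with probability at least $1/2$, and Lemmas 1 and 2 give $n\ge1/(26\vartheta)-1$.

This inequality also holds if $2n\vartheta>1/8$. The bounds on $\ln(1/\vartheta)$ from the proof of Theorem 1 finish the argument. Theorem 4 is proved.

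## 5 Conclusion

For bounded analytic regression, the geometry of the domain of analyticity determines the price of many covariates. Among $\ell_p$ tubes, the Euclidean one separates sample sizes that are superpolynomial in $k$ from those that are logarithmic. For the product tube, the logarithm of the minimax mean stopping time has the sharp form (1.2) in the stated range. When the width lies in a known compact interval, a first stage of dimension-free size suffices to approach it.

Several questions remain open.

1. Sharpness in (1.2) concerns $\ln n^*$ and not $n^*$ itself.
2. For $2\le p<\infty$, the exponents in our upper and lower bounds differ by a factor $q^{2/p}$. For $p<2$ the dependence on $\varepsilon$ is not determined, and for $1<p<2$ a factor $\ln k$ also remains.
3. The power of $1/\varepsilon$ in the first stage has not been optimized, and no claim is made about practical sample sizes or computing time.
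4. We do not know whether two stages suffice when $p$ is also unknown.
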